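# Cascaded Hybrid Inertial Algorithms for Variational Inequalities That Are Strongly Monotone Only on the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over the fixed point set of a nonexpansive mapping $S$ in a real Hilbert space. Anh's hybrid inertial algorithm converges strongly when the cost mapping is strongly monotone and Lipschitz continuous on the whole space. We give an explicit algorithm that converges strongly when the cost mapping is continuous at the points of $\mathrm{Fix}(S)$ and strongly monotone, with a known constant, on $\mathrm{Fix}(S)$ alone. No Lipschitz condition and no error bound for $S$ are needed. An iteration uses as many operator evaluations as Anh's, and the storage grows logarithmically. The theorem extends to uniform monotonicity with a known gauge. Under the weaker hypotheses, Anh's algorithm can diverge in $\ell^2$, and every linear scheme with prescribed coefficients fails on some problem. Finally, in infinite dimension and for fixed point sets in the unit ball, a family of gauges admits a strongly convergent deterministic method if and only if its lower envelope is positive.

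**Keywords** Variational inequality problem · Fixed point constraints · Restricted strong monotonicity · Inertial method · Strong convergence

**Mathematics Subject Classification (2020)** 47J20 · 47J25 · 47H09 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $S:\mathcal H\to\mathcal H$ be nonexpansive with fixed point set $\mathrm{Fix}(S)$, and let $F:\mathcal H\to\mathcal H$ be a cost mapping. The variational inequality with fixed point constraints, $\mathrm{VIF}(F,S)$, asks for
$$x^*\in \mathrm{Fix}(S)\quad\text{such that}\quad \langle F(x^*),x-x^*\rangle\ge 0,\quad\forall x\in \mathrm{Fix}(S).$$
An algorithm may evaluate $F$ and $S$, but it has no access to the projection onto $\mathrm{Fix}(S)$.

For this problem, Anh [1] proposed the iteration
$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)Sw^k+\gamma_k[w^k-\lambda_kF(w^k)],\\ x^{k+1}=(1-\beta_k)Sw^k+\beta_kSz^k,\end{cases}\tag{1.1}$$
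where $\theta_k\ge0$ is chosen so that $\theta_k\|x^k-x^{k-1}\|\le\tau_k$, and
$$0<c_1\le\beta_k\le c_2<1,\quad \gamma_k\in(0,1),\quad \gamma_k\to0,\quad \sum_k\gamma_k=\infty,\quad \frac{\tau_k}{\gamma_k}\to0.\tag{1.2}$$
Theorem 3.2 of [1] gives strong convergence when $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $\mathcal H$, for suitable $\lambda_k\in(\beta/L^2,2\beta/L^2)$.

Related methods work under weaker hypotheses. Yamada's hybrid steepest descent method [16] needs the two properties of $F$ on the range $S(\mathcal H)$. Quasi-nonexpansive mappings are treated in [11, 17], boundedly Lipschitz strongly monotone cost mappings in [7], and regularization by a hemicontinuous strongly monotone mapping in [19]. Recent work on hierarchical problems [3, 14] allows a merely monotone upper level under conditions of Attouch–Czarnecki type. The closest result to ours is that of Cegielski, Gibali, Reich and Zalas [5]. They work in Euclidean space and assume continuity and strong monotonicity on a neighbourhood of $\mathrm{Fix}(S)$, together with a condition on $F$ at infinity.

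All these results require monotonicity outside the feasible set. Yet $\mathrm{VIF}(F,S)$ depends only on the restriction of $F$ to $\mathrm{Fix}(S)$, and it has a unique solution as soon as this restriction is continuous and strongly monotone. The distinction matters for nonconvex objectives that are convex on the feasible set, and for operators that are elliptic only on the kernel of a constraint. The difficulty is that the iterates are infeasible. In infinite dimension, even a bounded sequence with $\|x^k-Sx^k\|\to0$ may stay far from $\mathrm{Fix}(S)$, in a region where nothing is known about $F$.

The aim of this paper is to remove monotonicity outside $\mathrm{Fix}(S)$, and to remove Lipschitz continuity altogether. We prove the following.

- If $F$ is continuous at the points of $\mathrm{Fix}(S)$ and $\beta$-strongly monotone on $\mathrm{Fix}(S)$, with $\beta$ known, then Algorithm 3.1 converges strongly. More generally, a one-point monotonicity condition with a known gauge suffices, and $S$ may be quasi-nonexpansive with $I-S$ demiclosed at zero (Theorem 3.2).
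- A new algorithm is needed. In $\ell^2$, neither (1.1) nor any linear scheme with prescribed coefficients solves all such problems, even if $F$ is also affine and monotone on the whole space (Proposition 4.1).
- Knowledge of the constant or gauge is needed in infinite dimension. For fixed point sets in the unit ball, Theorem 4.2 determines exactly which families of gauges admit a strongly convergent deterministic method.

Like (1.1), our algorithm evaluates $S$ twice and $F$ once per iteration. Unlike (1.1), it stores a growing number of vectors, which can be kept to $O(\log k)$ at iteration $k$. We claim no rate of convergence in $k$.

The construction starts from an ideal sequence of feasible points, each with a bound on its distance to the solution. This sequence comes from Kelley's cutting-plane method [8], applied to quadratic models of the kind used by Nesterov and Scrimali [13]; see also [6]. Each ideal point is approximated by its own copy of an iteration of type (1.1), which we analyse by the subsequence technique of [1, 11, 15]. The copies are then combined by a rule that gives priority to the earlier ones. This rule is modelled on Lepskii's balancing principle [10] and on the classical proof that Baire class one is closed under uniform limits.

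Section 2 collects definitions and lemmas. Section 3 presents the algorithm and proves its convergence. Section 4 contains the negative results, and Section 5 gives an application to the minimization of a sum of two convex functions.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the following terms.

- $F$ is *$\beta$-strongly monotone on a set $C$* if $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in C$.
- $S$ is *quasi-nonexpansive* if $\mathrm{Fix}(S)\neq\emptyset$ and $\|Sx-y\|\le\|x-y\|$ for all $x\in\mathcal H$ and $y\in\mathrm{Fix}(S)$.
- $I-S$ is *demiclosed at zero* if $x^n\rightharpoonup x$ and $x^n-Sx^n\to0$ imply $x=Sx$.
- A *gauge* is a continuous, strictly increasing function $\psi$ from $[0,\infty)$ onto $[0,\infty)$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex. A nonexpansive mapping $S$ with a fixed point is quasi-nonexpansive, and $I-S$ is demiclosed at zero; see [2].

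The metric projection $Pr_B$ onto a nonempty closed convex set $B$ is nonexpansive. Hence
$$\|Pr_B(x)-y\|\le\|x-y\|+\mathrm{dist}(y,B),\quad\forall x,y\in\mathcal H.\tag{2.1}$$
We also use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

**Lemma 2.1** [15, Lemma 2.6] *Let $s_n\ge0$, $p_n\in\mathbb R$ and $\alpha_n\in(0,1)$ satisfy $\sum_n\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_np_n$. Suppose that $\limsup_l p_{n_l}\le0$ for every subsequence with $\liminf_l(s_{n_l+1}-s_{n_l})\ge0$. Then $s_n\to0$.*

**Lemma 2.2** [9, Chapter III] *Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $F:C\to\mathcal H$ be continuous and strongly monotone on $C$. Then exactly one $x^*\in C$ satisfies $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$.*

**Lemma 2.3** *Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $h$ be the maximum of finitely many functions $Q_i(x)=\|x-a_i\|^2-r_i$. Then $h$ is weakly lower semicontinuous and has a unique minimizer $y$ on $C$. There are weights $\omega_i\ge0$ with sum $1$ such that, for all $x\in C$,*
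$$\Big\langle\sum_i\omega_i\nabla Q_i(y),x-y\Big\rangle\ge0,\qquad h(x)\ge\sum_i\omega_iQ_i(x)\ge h(y)+\|x-y\|^2.\tag{2.3}$$

*Proof* The function $h$ is continuous and strongly convex, which gives the first assertions. Its subdifferential at $y$ is the convex hull of the gradients $\nabla Q_i(y)$ with $Q_i(y)=h(y)$. The optimality condition therefore gives weights, supported on these indices, that satisfy the first inequality. The others follow by averaging the identities $Q_i(x)=Q_i(y)+\langle\nabla Q_i(y),x-y\rangle+\|x-y\|^2$. □

## 3 Algorithm and Its Convergence

From now on $C:=\mathrm{Fix}(S)$. We impose the following conditions on the mappings.

$(A_1)$ $S:\mathcal H\to\mathcal H$ is quasi-nonexpansive and $I-S$ is demiclosed at zero.

$(A_2)$ $F:\mathcal H\to\mathcal H$ is continuous, as a mapping on $\mathcal H$, at every point of $C$.

$(A_3)$ For a given gauge $\psi$, there is a point $x^*\in C$ such that
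$$\langle F(y),y-x^*\rangle\ge\|y-x^*\|\,\psi(\|y-x^*\|),\quad\forall y\in C.$$

If $(A_1)$ and $(A_2)$ hold and $F$ is $\beta$-strongly monotone on $C$, then $(A_3)$ holds with $\psi(t)=\beta t$, by Lemma 2.2. In particular, every problem covered by [1, Theorem 3.2] satisfies $(A_1)$–$(A_3)$.

Given step sizes $\lambda_j>0$, $j\ge0$, put
$$\varepsilon_j(s):=\max\{t^2-2\lambda_jt\psi(t):\ 0\le t\le\psi^{-1}(s)\},\quad s\ge0.$$
Each $\varepsilon_j$ is nonnegative, nondecreasing and continuous. The condition on the parameters is as follows.

$(A_4)$ The sequences $\{\beta_n\}$, $\{\gamma_n\}$, $\{\tau_n\}$ satisfy (1.2), we have $\mu_n,\tau_n\ge0$, and
$$\sum_j\lambda_j^{-2}=\infty,\qquad \lim_{j\to\infty}\varepsilon_j(s)=0\quad\forall s\ge0.\tag{3.1}$$

If $\psi(t)=\beta t$, any constant step $\lambda_j=\lambda\ge1/(2\beta)$ satisfies (3.1), and then $\varepsilon_j\equiv0$. The choice $\lambda_j=\sqrt{j+1}$ satisfies (3.1) for every gauge, because $\varepsilon_j(s)\le\delta^2$ as soon as $2\lambda_j\psi(\delta)\ge\psi^{-1}(s)$.

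The algorithm works on *levels* $j=0,1,2,\dots$ and visits one level per iteration. A *schedule* is a sequence $j(1),j(2),\dots$ in which every level occurs infinitely often and the first occurrences come in the order $0,1,2,\dots$. For example, $j(k)$ may be the exponent of $2$ in $k$. Then only $1+\lfloor\log_2k\rfloor$ levels are in use at iteration $k$.

Each visited level $j$ stores its last two iterates, the later of which is called $y_j$. It also stores an anchor $a_j$, a quadratic function $Q_j$ and, if $j\ge1$, a ball $B_j$.

**Algorithm 3.1** (Cascaded hybrid inertial algorithm)

**Initialization:** Choose a schedule and $x^0\in\mathcal H$. Every level $j$ starts from $u_j^0=u_j^1=x^0$.

**Iterative steps:** For $k=1,2,\dots$, let $j=j(k)$, and suppose that this is the $n$th visit to level $j$.

*Step 1.* Put $\theta=\min\{\mu_n,\tau_n/\|u_j^n-u_j^{n-1}\|\}$ if $u_j^n\ne u_j^{n-1}$, and $\theta=\mu_n$ otherwise. Compute
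$$w=u_j^n+\theta(u_j^n-u_j^{n-1}),\qquad v=Sw.$$

*Step 2.* If $j=0$, put $a=x^0$. Otherwise put $a=a_i$, where $i\in\{0,\dots,j-1\}$ maximizes $Q_i(v)$. Compute
$$z=(1-\gamma_n)v+\gamma_na,\qquad u_j^{n+1}=(1-\beta_n)v+\beta_nSz.$$

*Step 3.* Overwrite the data of level $j$ by $y_j=u_j^{n+1}$, $a_j=y_j-\lambda_jF(y_j)$ and
$$Q_j(x)=\|x-y_j\|^2+2\lambda_j\langle F(y_j),x-y_j\rangle-\varepsilon_j(\|F(y_j)\|).\tag{3.2}$$
If $j\ge1$, let $B_j$ be the closed ball with centre $y_j$ and radius
$$\rho_j=\Big(\max\big\{0,\,-\max_{i<j}Q_i(y_j)\big\}\Big)^{1/2}.$$

*Step 4.* Let $J$ be the highest level visited so far. Output $x^k=y_0$ if $J=0$, and otherwise
$$x^k=Pr_{B_1}\circ Pr_{B_2}\circ\dots\circ Pr_{B_J}(y_J).$$

Note that $Q_j(x)=\|x-a_j\|^2-r_j$, where $r_j=\lambda_j^2\|F(y_j)\|^2+\varepsilon_j(\|F(y_j)\|)$. Note also that a level never reads the data of a higher level.

Our main result is the following.

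**Theorem 3.2** *Under $(A_1)$–$(A_4)$, the point $x^*$ is the unique solution of $\mathrm{VIF}(F,S)$, and the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*In particular, this holds with $\lambda_j=1/\beta$ and $\varepsilon_j\equiv0$ whenever $S$ is nonexpansive with a fixed point, $F$ is continuous at the points of $\mathrm{Fix}(S)$, and $F$ is $\beta$-strongly monotone on $\mathrm{Fix}(S)$.*

*Proof* Let $x\in C$ and $t\in(0,1]$. Condition $(A_3)$ at $y=x^*+t(x-x^*)$ gives $\langle F(y),x-x^*\rangle\ge0$. Letting $t\to0$ shows that $x^*$ is a solution. Any solution $y$ satisfies $\langle F(y),y-x^*\rangle\le0$, so $y=x^*$ by $(A_3)$.

Define an ideal sequence in $C$ as follows. Put $h_0(x)=\|x-x^0\|^2$. Given $h_j$, let $\bar y_j$ be its minimizer on $C$, let $\bar Q_j$ be the function (3.2) with $\bar y_j$ in place of $y_j$, and put
$$h_{j+1}=\max\{\bar Q_0,\dots,\bar Q_j\}.$$

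**Claim 1.** *For $j\ge1$ we have $h_j(\bar y_j)\le0$. The numbers $\bar\rho_j:=(-h_j(\bar y_j))^{1/2}$ satisfy $\|\bar y_j-x^*\|\le\bar\rho_j$ and $\bar\rho_j\to0$.*

Fix $i\ge0$ and put $t=\|\bar y_i-x^*\|$. Since $\bar y_i\in C$, condition $(A_3)$ and the Cauchy–Schwarz inequality give $\psi(t)\le\|F(\bar y_i)\|$. Using $(A_3)$ again and the definition of $\varepsilon_i$, we get
$$\bar Q_i(x^*)\le t^2-2\lambda_it\psi(t)-\varepsilon_i(\|F(\bar y_i)\|)\le0.$$
Thus $h_j(x^*)\le0$ for $j\ge1$, and (2.3) yields $\|x^*-\bar y_j\|^2\le-h_j(\bar y_j)$.

For $m>j\ge1$ we have $h_j\le h_m$. So (2.3) also gives
$$\|\bar y_m-\bar y_j\|^2\le h_j(\bar y_m)-h_j(\bar y_j)\le\bar\rho_j^2-\bar\rho_m^2.\tag{3.3}$$
Hence $\{\bar\rho_j\}$ is nonincreasing and $\{\bar y_j\}$ is a Cauchy sequence. Its limit lies in $C$, so $M:=\sup_j\|F(\bar y_j)\|$ is finite by $(A_2)$.

Put $\Delta_j=\|\bar y_{j+1}-\bar y_j\|$. By (3.3), $\sum_j\Delta_j^2<\infty$. Since $\sum_j\lambda_j^{-2}=\infty$, it follows that $\liminf_j\lambda_j\Delta_j=0$. Moreover,
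$$\bar\rho_{j+1}^2\le-\bar Q_j(\bar y_{j+1})\le2M\lambda_j\Delta_j+\varepsilon_j(M).$$
By (3.1), $\liminf_j\bar\rho_j=0$. As $\{\bar\rho_j\}$ is monotone, Claim 1 follows.

**Claim 2.** *For each fixed $j\ge0$, we have $u_j^n\to\bar y_j$ as $n\to\infty$.*

We use induction on $j$, so assume the claim for all levels below $j$. Write $u^n=u_j^n$, $y=\bar y_j$ and $h=h_j$. Let $w^n,v^n,a^n,z^n$ be the points computed at the $n$th visit to level $j$. Let $h^n=\max_{i<j}Q_i$, formed from the functions stored at that visit. If $j=0$, let $h^n=h_0$.

Every lower level is visited infinitely often. By the induction hypothesis, the stored point $y_i$ therefore tends to $\bar y_i\in C$ for each $i<j$. By $(A_2)$ and the continuity of $\varepsilon_i$, the stored $a_i$ and $r_i$ tend to the corresponding data of $\bar Q_i$. Consequently $\{a^n\}$ is bounded, and $h^n\to h$ uniformly on bounded sets. Both facts are trivial for $j=0$. In either case, the choice of anchor in Step 2 gives
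$$\|y-a^n\|^2-\|v^n-a^n\|^2\le h^n(y)-h^n(v^n).\tag{3.4}$$

Put $\alpha_n=\beta_n\gamma_n$ and $R=\sup_n\|a^n-y\|$. By Step 1 and $(A_1)$,
$$\|v^n-y\|\le\|w^n-y\|\le\|u^n-y\|+\tau_n.\tag{3.5}$$
Hence
$$\begin{aligned}\|u^{n+1}-y\|&\le(1-\beta_n)\|v^n-y\|+\beta_n\|z^n-y\|\\&\le(1-\alpha_n)\|v^n-y\|+\alpha_nR\\&\le(1-\alpha_n)\|u^n-y\|+\alpha_n\Big(R+\frac{\tau_n}{\alpha_n}\Big).\end{aligned}$$
Since $\tau_n/\alpha_n\to0$, the sequence $\{u^n\}$ is bounded, and so are $\{v^n\}$ and $\{z^n\}$. Put $s_n=\|u^n-y\|^2$. By (3.5), there is a constant $M_1$ with $\|v^n-y\|^2\le s_n+M_1\tau_n$.

From (2.2) and (3.4),
$$\begin{aligned}\|z^n-y\|^2&=(1-\gamma_n)\|v^n-y\|^2+\gamma_n\big(\|y-a^n\|^2-\|v^n-a^n\|^2\big)+\gamma_n^2\|v^n-a^n\|^2\\&\le(1-\gamma_n)\|v^n-y\|^2+\gamma_n\big(h^n(y)-h^n(v^n)\big)+\gamma_n^2\|v^n-a^n\|^2.\end{aligned}$$
Another use of (2.2), together with $(A_1)$, gives
$$\begin{aligned}s_{n+1}&\le(1-\beta_n)\|v^n-y\|^2+\beta_n\|z^n-y\|^2-\beta_n(1-\beta_n)\|v^n-Sz^n\|^2\\&\le(1-\alpha_n)s_n+\alpha_np_n-c_1(1-c_2)\|v^n-Sz^n\|^2,\end{aligned}\tag{3.6}$$
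where
$$p_n:=h^n(y)-h^n(v^n)+\gamma_n\|v^n-a^n\|^2+M_1\frac{\tau_n}{\alpha_n}=h(y)-h(v^n)+o(1).$$
In particular, $\{p_n\}$ is bounded.

Take a subsequence with $\liminf_l(s_{n_l+1}-s_{n_l})\ge0$. Since $\alpha_n\to0$, inequality (3.6) gives $v^{n_l}-Sz^{n_l}\to0$. Also $z^n-v^n=\gamma_n(a^n-v^n)\to0$, so $z^{n_l}-Sz^{n_l}\to0$. By demiclosedness, every weak cluster point of $\{v^{n_l}\}$ lies in $C$. Since $h$ is weakly lower semicontinuous and $y$ minimizes $h$ on $C$, we obtain $\liminf_lh(v^{n_l})\ge h(y)$. Thus $\limsup_lp_{n_l}\le0$. Lemma 2.1 gives $s_n\to0$, which proves Claim 2.

**Claim 3.** *The outputs $x^k$ converge strongly to $x^*$.*

Let $B_j^k$ be the ball stored by level $j\ge1$ after iteration $k$, and let $\rho_j^k$ be its radius. Fix $j$ and let $k\to\infty$. By Claim 2, the centre of $B_j^k$ tends to $\bar y_j$. Since $h^n\to h_j$ uniformly on bounded sets, we also have $\rho_j^k\to\bar\rho_j$. Claim 1 then gives
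$$\delta_j^k:=\mathrm{dist}(x^*,B_j^k)\to0.$$

Fix $m\ge1$, and let $k$ be so large that $J\ge m$. Whatever the higher levels contain, the point obtained in Step 4 after projection onto $B_m^k$ belongs to that ball. Its distance to $x^*$ is therefore at most $2\rho_m^k+\delta_m^k$. Applying (2.1) to the remaining $m-1$ projections, we get
$$\|x^k-x^*\|\le2\rho_m^k+\sum_{j=1}^m\delta_j^k.$$
Hence $\limsup_k\|x^k-x^*\|\le2\bar\rho_m$ for every $m$. Since $\bar\rho_m\to0$, the theorem is proved. □

In the strongly monotone case, a Lipschitz bound on $C$ makes the limits of the levels approach $x^*$ geometrically. The algorithm does not need to know this bound.

**Proposition 3.3** *Assume $(A_1)$–$(A_4)$ with $\psi(t)=\beta t$ and $\lambda_j=1/\beta$. Suppose that $\|F(y)-F(x^*)\|\le L\|y-x^*\|$ for all $y\in C$. Then the limit $\bar y_j$ of level $j\ge1$ satisfies*
$$\|\bar y_j-x^*\|^2\le\frac{\|F(Pr_C(x^0))\|^2}{\beta^2}\Big(1-\frac1{8(1+L/\beta)^2}\Big)^{j-1}.$$

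*Proof* Put $d_i=\|\bar y_i-x^*\|$ and $K=2\sqrt2\,(1+L/\beta)$. Here $(A_3)$ gives $\bar Q_i(x^*)\le-d_i^2$. Take the weights $\omega_i$ of Lemma 2.3 for $h_j$. Inequality (2.3) at $x=x^*$ yields
$$d_j^2+\sum_i\omega_id_i^2\le\bar\rho_j^2.$$
Put
$$g=\sum_i\omega_i\nabla\bar Q_i(\bar y_j)=2\sum_i\omega_i\big(\bar y_j-\bar y_i+\beta^{-1}F(\bar y_i)\big).$$
Then
$$\|g-2\beta^{-1}F(\bar y_j)\|\le2(1+L/\beta)\Big(d_j+\sum_i\omega_id_i\Big)\le K\bar\rho_j.$$
Since $\langle g,\bar y_{j+1}-\bar y_j\rangle\ge0$ by (2.3), it follows that
$$\bar\rho_{j+1}^2\le-\bar Q_j(\bar y_{j+1})\le K\bar\rho_j\Delta_j-\Delta_j^2.$$
By (3.3), we also have $\bar\rho_{j+1}^2\le\bar\rho_j^2-\Delta_j^2$. Averaging these two bounds with weights $t=2/K^2$ and $1-t$ gives
$$\bar\rho_{j+1}^2\le(1-t)\bar\rho_j^2+tK\bar\rho_j\Delta_j-\Delta_j^2\le\Big(1-t+\frac{t^2K^2}4\Big)\bar\rho_j^2=(1-K^{-2})\bar\rho_j^2.$$
Finally, $\bar\rho_1^2\le-\min_{\mathcal H}\bar Q_0=\|F(\bar y_0)\|^2/\beta^2$ and $\bar y_0=Pr_C(x^0)$. □

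## 4 Sharpness of the Result

We first show that Theorem 3.2 cannot be obtained by a better analysis of (1.1) or of similar schemes.

Suppose that $F(x)=Ax-b$ and that $A$ and $S$ are commuting linear operators. Consider a scheme that starts at the origin and uses evaluations of $F$ and $S$ and linear combinations with coefficients prescribed in advance. Its iterates have the form $x^k=P_k(A,S)b$, with polynomials $P_k$ independent of $b$. This covers the hybrid steepest descent, viscosity and regularized extragradient methods with prescribed step sizes and inertia.

**Proposition 4.1** *Let $\mathcal H=\ell^2$.*

(i) *Fix $0<\beta\le L$, parameters satisfying (1.2), and $\lambda_k\in(\beta/L^2,2\beta/L^2)$. There are a linear nonexpansive $S$ and an affine, monotone, $L$-Lipschitz $F$, which is $\beta$-strongly monotone on $\mathrm{Fix}(S)$, such that the sequence (1.1) with $x^0=x^1=0$ is unbounded.*

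(ii) *There are commuting linear nonexpansive operators $A$ and $S$, with $A$ monotone on $\mathcal H$ and $\frac12$-strongly monotone on $\mathrm{Fix}(S)$, that have the following property. For every sequence of polynomials $P_k$ there is $b\in\mathcal H$ such that $P_k(A,S)b$ does not converge, even weakly, to the solution of $\mathrm{VIF}(A(\cdot)-b,S)$.*

*Proof* (i) For $x=(x_0,x_1,\dots)$ put
$$F(x)=(\beta x_0,-2^{-1},-2^{-2},\dots),\qquad Sx=(x_0,s_1x_1,s_2x_2,\dots),$$
with $s_i\in(0,1)$ to be chosen. Then $\mathrm{Fix}(S)$ is the $x_0$-axis, and $F$ has the stated properties. For $i\ge1$, the iteration reads
$$x_i^{k+1}=m_k(s_i)w_i^k+s_i\beta_k\gamma_k\lambda_k2^{-i},\qquad m_k(s):=(1-\beta_k)s+\beta_ks\big((1-\gamma_k)s+\gamma_k\big).$$
Define polynomials by $\xi_i^1=0$ and
$$\xi_i^{k+1}(s)=m_k(s)\big(\xi_i^k(s)-\tau_k\big)+s\beta_k\gamma_k\lambda_k2^{-i}.$$
Since $m_k(s_i)\ge0$ and $w_i^k\ge x_i^k-\tau_k$, induction gives $x_i^k\ge\xi_i^k(s_i)$.

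We have $m_k(1)=1$ and $\beta_k\lambda_k\ge c_1\beta/L^2$. So (1.2) implies that $\xi_i^k(1)\to+\infty$ as $k\to\infty$. Choose $k_i$ with $\xi_i^{k_i}(1)>i$, and then $s_i\in(0,1)$ with $\xi_i^{k_i}(s_i)>i$. This gives $\|x^{k_i}\|>i$ for every $i$.

(ii) Identify $\mathcal H$ with complex $\ell^2$, regarded as a real space, and let $D=\{\zeta\in\mathbb C:|\zeta-\frac12|<\frac12\}$. For even $n$, let $s_n=1$ and let the $\zeta_n$ be distinct points of $[\frac12,\frac34]$. For odd $n$, let $(\zeta_n,s_n)$ run through a dense subset of $D\times[0,1)$. Put $A=\mathrm{diag}(\zeta_n)$ and $S=\mathrm{diag}(s_n)$.

Then $\mathrm{Fix}(S)$ consists of the vectors supported on the even indices, and $A$ has the stated properties. The even coordinates of the solution are $b_n/\zeta_n$.

Suppose that $P_k(A,S)b$ converges weakly to the solution for every $b$. Then $P_k(\zeta_n,1)\to1/\zeta_n$ for even $n$. The uniform boundedness principle gives $M:=\sup_k\|P_k(A,S)\|<\infty$. By density, $|P_k(\zeta,1)|\le M$ on $D$.

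By Montel's theorem, a subsequence of $P_k(\cdot,1)$ converges to a holomorphic function bounded by $M$ on $D$. By the identity theorem, this function is $1/\zeta$. But $1/\zeta$ is unbounded on $D$, a contradiction. □

If $F$ is strongly monotone and Lipschitz continuous on all of $\mathcal H$, the hybrid steepest descent method with steps $1/k$ needs no knowledge of the constants. Algorithm 3.1 does use $\beta$ or $\psi$. We now show that this cannot be avoided.

A *deterministic method* evaluates $F$ and $S$ at finitely many points in each iteration. Every evaluation point and every output is determined, in an arbitrary way, by the values received earlier. For a nonempty family $\Psi$ of gauges, let $\mathcal P(\Psi)$ be the class of pairs $(F,S)$ that satisfy $(A_1)$–$(A_3)$ for some $\psi\in\Psi$ and have $\mathrm{Fix}(S)$ in the closed unit ball. The method may depend on $\Psi$, but it is not told $\psi$.

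**Theorem 4.2** *Let $\mathcal H$ be infinite-dimensional. There is a deterministic method that converges strongly to the solution for every pair in $\mathcal P(\Psi)$ if and only if*
$$\psi_*(t):=\inf_{\psi\in\Psi}\psi(t)>0,\quad\forall t>0.\tag{4.1}$$
*If (4.1) fails, then every deterministic method fails on a pair in $\mathcal P(\Psi)$ of the following kind: $F(x)=(\langle x,e\rangle-1)e$ for a fixed unit vector $e$, the mapping $S$ is nonexpansive, and $F$ is strongly monotone on $\mathrm{Fix}(S)$.*

The family $\{t\mapsto\beta t:\beta>0\}$ violates (4.1). Thus strong monotonicity on $\mathrm{Fix}(S)$ with an unspecified constant is not enough for any deterministic method, even when $F$ is the gradient of a convex quadratic function.

The proof uses the resisting-oracle technique of Nemirovsky and Yudin [12]. Chain constructions give finite-horizon lower bounds for bilevel problems in [18]. Here we need a single problem on which convergence fails.

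*Proof* Suppose that (4.1) holds. The function $\psi_*$ is nondecreasing, so $\psi_0(t)=\frac12\int_0^t\psi_*(s)\,ds$ is a gauge, and $\psi_0\le\psi_*$ on $[0,2]$. Every pair in $\mathcal P(\Psi)$ therefore satisfies $(A_3)$ with $\psi_0$, and Theorem 3.2 applies.

Now suppose that $\psi_*(t_0)=0$ for some $t_0>0$. We may take $t_0\le1$. Let $B$ be the closed ball with centre $0$ and radius $R=t_0/2$, and let $F(x)=(\langle x,e\rangle-1)e$.

*A family of problems.* Take an orthonormal sequence $e_0=e,e_1,e_2,\dots$ and a sequence $\sigma=(\sigma_i)_{i\ge1}$ in $\{\frac12,2\}$. Let $\Pi$ be the orthogonal projection onto the closed span of the $e_i$. Put
$$d_i=e_i-\sigma_ie_{i-1},\qquad Tx=\Pi x-\frac19\sum_{i\ge1}\langle x,d_i\rangle d_i,\qquad S=Pr_B\circ T.$$
Since $\sum_i\langle x,d_i\rangle^2\le9\|\Pi x\|^2$, the operator $T$ is well defined and self-adjoint, with $0\le T\le I$. Hence $S$ is nonexpansive.

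If $x=Sx$, then $x\in B$ and $x=tTx$ for some $t\in(0,1]$. It follows that
$$0\ge\langle x-Tx,x\rangle=\|x-\Pi x\|^2+\frac19\sum_i\langle x,d_i\rangle^2.$$
So $\mathrm{Fix}(S)$ consists exactly of the $x\in B$ with $x=\Pi x$ and $\langle x,e_i\rangle=\pi_i\langle x,e\rangle$ for all $i$, where $\pi_0=1$ and $\pi_i=\sigma_1\cdots\sigma_i$. There are two cases.

(a) If $\sum_i\pi_i^2=\infty$, then $\mathrm{Fix}(S)=\{0\}$. The pair belongs to $\mathcal P(\Psi)$, its solution is $0$, and $F$ is trivially strongly monotone on $\mathrm{Fix}(S)$.

(b) If $\sum_i\pi_i^2<\infty$, put $p=\sum_i\pi_ie_i$ and $x^*=Rp/\|p\|$. Then $\mathrm{Fix}(S)$ is the segment $[-x^*,x^*]$, on which $F$ is $\|p\|^{-2}$-strongly monotone. For $y$ in this segment, $\|y-x^*\|\le t_0$ and
$$\langle F(y),y-x^*\rangle=(1-\langle y,e\rangle)\frac{\|y-x^*\|}{\|p\|}\ge\frac{\|y-x^*\|}{2\|p\|}.$$
Some $\psi\in\Psi$ has $\psi(t_0)\le1/(2\|p\|)$. Hence the pair belongs to $\mathcal P(\Psi)$, and its solution has norm $R$.

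*Choice of the vectors.* Fix a deterministic method. By adding unused evaluations, we may assume that it evaluates $S$ in every iteration. Fix also a rule that assigns to each finite set of vectors a unit vector orthogonal to all of them.

Given $\sigma$, we construct the $e_n$ while the method runs. When it requests the $n$th value of $S$, at a point $q_n$, the rule selects $e_n$ orthogonal to $e_0,\dots,e_{n-1},q_1,\dots,q_n$. Then $e_i\perp q_n$ for all $i\ge n$, so
$$Tq_n=\sum_{i<n}\langle q_n,e_i\rangle e_i-\frac19\sum_{i=1}^n\langle q_n,d_i\rangle d_i.$$
The value $Sq_n$ is thus already determined and can be returned to the method.

This defines a mapping $S_\sigma$ for every $\sigma$. The first $n$ values of $S_\sigma$ received by the method depend only on $\sigma_1,\dots,\sigma_n$. Consequently each output is determined by a finite initial part of $\sigma$.

*Choice of $\sigma$.* Suppose that the method converges strongly to the solution for every $S_\sigma$. Start with any finite initial part of $\sigma$. Append one or more terms equal to $2$ until the product of all terms is at least $1$, and then continue with $\frac12$ forever.

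The resulting sequence is in case (b), so $\|x^k\|\ge R/2$ for all large $k$. Choose such a $k$, larger than any chosen before. Keep a finite initial part of the sequence that contains the appended terms $2$ and determines $x^k$. Repeat the procedure from this initial part.

In the limit we obtain a sequence $\sigma$ with $\pi_i\ge1$ for infinitely many $i$. By (a), the solution for $S_\sigma$ is $0$. But $\|x^k\|\ge R/2$ for infinitely many $k$, a contradiction. □

## 5 Application to Convex Problems

Consider the problem
$$\min_{x\in\mathcal H}\{f(x)+g(x)\}\tag{5.1}$$
under the following assumptions.

$(B_1)$ $f:\mathcal H\to\mathbb R$ is convex and has an $\mathcal L$-Lipschitz gradient.

$(B_2)$ $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

$(B_3)$ The set $\Omega$ of solutions of (5.1) is nonempty.

$(B_4)$ $F:\mathcal H\to\mathcal H$ is continuous at the points of $\Omega$ and $\beta$-strongly monotone on $\Omega$.

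In [1, Theorem 4.2], the mapping $F$ has to be strongly monotone and Lipschitz continuous on $\mathcal H$. Condition $(B_4)$ suffices for Algorithm 3.1.

**Theorem 5.1** *Assume $(B_1)$–$(B_4)$, and let $\eta\in(0,2/\mathcal L)$. Run Algorithm 3.1 with*
$$S=\mathrm{prox}_{\eta g}\circ(I-\eta\nabla f),\qquad\lambda_j=1/\beta,\qquad\varepsilon_j\equiv0,$$
*and the other parameters as in $(A_4)$. Then $\{x^k\}$ converges strongly to the unique $x^*\in\Omega$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.*

*In particular, let $\varphi:\mathcal H\to\mathbb R$ be continuously differentiable and $\beta$-strongly convex on $\Omega$. With $F=\nabla\varphi$, the sequence converges strongly to the minimizer of $\varphi$ on $\Omega$.*

*Proof* The forward-backward operator $S$ is nonexpansive and $\mathrm{Fix}(S)=\Omega$; see [2]. So Theorem 3.2 gives the first assertion. In the second, $\nabla\varphi$ is continuous on $\mathcal H$ and $\beta$-strongly monotone on $\Omega$. Since $\varphi$ is convex on $\Omega$, the variational inequality characterizes its minimizer there. □

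Outside $\Omega$, the function $\varphi$ may be nonconvex and unbounded below.

As an example, take $g=0$, $f(x)=\frac12\|Gx-d\|^2$ and $F(x)=Ax-b$, where $A$ and $G$ are bounded linear operators and $d$ lies in the range of $G$. The problem becomes
$$Gx^*=d,\qquad Ax^*-b\perp\ker G.$$
Condition $(B_4)$ says that $\langle Ax,x\rangle\ge\beta\|x\|^2$ on $\ker G$, which is the condition of ellipticity on the kernel from the theory of mixed problems [4]. Given $\beta$, Theorem 5.1 yields strong convergence to $x^*$ without the inf-sup condition of that theory: the range of $G$ need not be closed, and $A$ may be nonsymmetric and indefinite.

## References

1. Anh, P.N.: Hybrid inertial contraction algorithms for solving variational inequalities with fixed point constraints in Hilbert spaces. Acta Math. Vietnam. **47**, 743–753 (2022)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
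3. Boţ, R.I., Chenchene, E., Hulett, D.A.: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181 (2026)
4. Brezzi, F.: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. RAIRO Anal. Numér. **8**, 129–151 (1974)
5. Cegielski, A., Gibali, A., Reich, S., Zalas, R.: An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space. Numer. Funct. Anal. Optim. **34**, 1067–1096 (2013)
6. Drusvyatskiy, D., Fazel, M., Roy, S.: An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. **28**, 251–271 (2018)
7. He, S., Liang, X.-L.: Hybrid steepest-descent methods for solving variational inequalities governed by boundedly Lipschitzian and strongly monotone operators. Fixed Point Theory Appl. **2010**, Article 673932 (2010)
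8. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. **8**, 703–712 (1960)
9. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press (1980)
10. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)
11. Maingé, P.-E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Nesterov, Yu., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
14. Qu, S., Peypouquet, J., Staudigl, M.: Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495 (2026)
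15. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
16. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. Stud. Comput. Math. **8**, 473–504 (2001)
17. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
18. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)
19. Zhou, H., Zhou, Y., Feng, G.: Iterative methods for solving a class of monotone variational inequality problems with applications. J. Inequal. Appl. **2015**, Article 68 (2015)
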